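# Causal Inference for Joint Survival Outcomes with Correlated Censoring in Clusters of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a community stays free of disease, and when its $k$th case occurs, depend on the event times of all its members. Standard methods for such outcomes need clusters in which nobody is censored, and these can be exponentially rare. In this paper, estimators are constructed whose error bounds do not depend on cluster size. They cover the joint survival function at any given point and every bounded outcome determined by the first $k$ cases, for fixed $k$, under unconfounded treatment and policies with bounded weights. Dependence between event times and interference within clusters are unrestricted. Censoring must be either conditionally independent of the event times and min-infinitely divisible, as in gamma frailty models, or at random with bounded individual hazards. The latter allows groups to leave together in response to observed cases. Let $g$ be the bound these conditions place on each member's follow-up probability. With known treatment and censoring mechanisms, a joint survival probability is estimable from $m$ clusters at rate $m^{-1/2}$, uniformly in cluster size, if and only if $g\ge 1/2$. For $g<1/2$ the rate remains polynomial. If censoring is min-infinitely divisible or no two members leave at once, the minimax rate is then $m^{-g/(2-2g)}$ up to logarithms. For $g>1/2$ and censoring at random, a cross-fitting estimator is asymptotically normal when nuisance functions converge faster than $m^{-1/4}$ in specified norms.

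## 1 Introduction

Many questions about a vaccination policy concern communities rather than individuals. Examples are the probability that a village has no case within a year, the time until its third case, and the interval between its first two cases. Such outcomes are hard to study under right censoring, because any member lost to follow-up may be an unseen case. If each of 239 members is independently censored with probability $0.1$, the cluster is completely followed with probability about $10^{-11}$. Moreover, members rarely leave independently: households move together, and they may move because a neighbor fell ill.

Under *clustered interference*, treatment may affect other members of the same cluster but not members of other clusters (Hudgens & Halloran 2008; Tchetgen Tchetgen & VanderWeele 2012). Lee et al. (2024) developed nonparametric inference for this setting with censored outcomes, and applied it to a cholera vaccine study whose largest cluster has 239 members. Their estimands are averages of functions of one event time, so censoring can be corrected one member at a time. Their theory also requires bounded cluster sizes and censoring that is independent of a member's event time given baseline variables. Joint outcomes lie outside this framework.

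Joint survival functions have been studied extensively in fixed dimension (Dabrowska 1988; Prentice & Cai 1992; van der Laan 1996; Prentice & Zhao 2018; Ertefaie et al. 2026). The guarantees in that literature rest on the probability that all members are at risk together, which can vanish exponentially with cluster size.

The closest earlier work concerns *lossy population recovery*, where each coordinate of a random binary vector is kept independently with known probability $g$ (Dvir et al. 2012; Moitra & Saks 2013; De et al. 2017). Dvir et al. found a bounded unbiased estimator of the probability of the zero vector when $g\ge1/2$. Polyanskiy et al. (2017) showed that the minimax rate for $g<1/2$ is $m^{-g/(2-2g)}$ up to logarithms. The threshold and exponent below are therefore due to these authors in the independent case. Their arguments use the binomial law of the number of observed cases. Correlated censoring cannot be reduced to that case by discarding data: a household of $n$ that moves together is entirely lost with probability $1-g$, rather than $(1-g)^n$.

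In this paper, the threshold of one half is shown to persist in two broad classes of censoring mechanisms. The first consists of all min-infinitely divisible laws, with positivity required only for each member separately. The second consists of all mechanisms that are at random with bounded individual hazards. Below the threshold, the exponent for independent censoring is attained throughout the first class, and in the second if departures are not simultaneous. A smaller positive exponent is attained throughout the second class. The upper bounds extend to outcomes determined by the first $k$ cases and to policies with bounded weights. Above the threshold, in the second class, inference with data-adaptive nuisance estimators is also established. All the upper bounds follow from one positivity argument, which shows that exponentially large inverse probability weights cancel in an inclusion–exclusion sum (Lemma 2).

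## 2 Causal estimands for joint outcomes

### 2.1 Data structure

Suppose $m$ independent and identically distributed clusters are observed. The cluster index $i$ is usually omitted. A cluster has $N$ members, covariates $X$ (which include $N$), treatments $A\in\{0,1\}^N$, event times $T\in(0,\infty]^N$ and censoring times $C$. No bound or moment condition is placed on $N$. Follow-up ends at time $\tau$, and the observed data are $A$, $X$ and
$$Y_j=\min(T_j,C_j,\tau),\qquad \Delta_j=1\{T_j\le \min(C_j,\tau)\},\qquad j=1,\dots,N.$$
The potential event times $T(a)$ may depend arbitrarily on $a\in\{0,1\}^N$. Censoring stops observation but does not alter any event time.

A *list* is a set of pairs $(j,t_j)$ with distinct labels and $0<t_j\le\tau$, ordered by time with ties broken by label. The true and observed case lists are
$$D=\{(j,T_j):T_j\le\tau\},\qquad V=\{(j,T_j):\Delta_j=1\}\subseteq D.$$
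The list $D(a)$ is defined from $T(a)$ in the same way.

### 2.2 Target causal estimands

An outcome is a measurable function $f$ of a list. It may also depend on treatments and covariates, which are suppressed. For a treatment allocation policy $Q$, the target is
$$\Psi(f;Q)=E\Big[\sum_a Q(a\mid X)\,f\{D(a)\}\Big].\tag{1}$$
Overall effects are contrasts of (1) between policies.

**Definition 1 (Order).** For disjoint $U,W\subseteq D$, the *pattern* $e_{U,W}$ is the function
$$e_{U,W}(S)=1(U\subseteq S,\ S\cap W=\emptyset),\qquad S\subseteq D.$$
Let $\mathcal C_k$ be the set of nonnegative combinations of patterns with $|U|\le k$. For $k\ge1$, a function $f$ has *order $k$ on $D$* if $1+f$ and $1-f$ both belong to $\mathcal C_k$. An outcome has *order $k$* if this holds on every list.

A pattern may require any number of cases to be absent, but at most $k$ to be present. Outcomes of order $k$ are bounded by one and form a convex set.

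*Example 1 (Joint survival).* For $t\in[0,\tau]^N$, the indicator $1(T_j>t_j\text{ for all }j)$ is a pattern with $U=\emptyset$. Its complement splits into patterns with $|U|=1$ according to the first case that violates it. It therefore has order 1.

*Example 2 (The first $k$ cases).* Any function of the identities and times of the first $k$ cases, with values in $[-1,1]$, has order $k$. Indeed, the event that these cases form a given list $U$ is a pattern, including when there are fewer than $k$ cases.

*Example 3 (Individual averages).* If $|\mathcal R|\le1$ and $\mathcal R$ is constant after $\tau$, then $N^{-1}\sum_j\mathcal R(T_j)$ has order 1. In this case (1) is the expected average potential outcome of Lee et al. (2024).

### 2.3 Example policies

Let $H(a\mid X)=\mathrm{pr}(A=a\mid X)$. Let $Z=z(A)$ be a summary of treatment with conditional law $\pi(z\mid X)$. The policies considered draw $Z$ from a specified law $Q_0(\cdot\mid X)$ and then draw $A$ from its factual law given $(Z,X)$. Thus
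$$Q(a\mid X)=w\{z(a),X\}H(a\mid X),\qquad w(z,X)=Q_0(z\mid X)/\pi(z\mid X).$$
Taking $Z=A$ gives any fixed policy, including the Type B policy of Tchetgen Tchetgen & VanderWeele (2012). Taking $Z=1(\bar A\ge\rho)$ and $Q_0(1\mid X)=1$ gives the Treated Proportion Bound policy of Lee et al. (2025).

The latter has bounded weights in clusters of any size when $\mathrm{pr}(\bar A\ge\rho\mid X)$ is bounded below. So does the policy of any arm of a two-stage randomized trial. Type B weights in observational studies can grow exponentially with $N$, a separate difficulty that is not addressed here.

### 2.4 Assumptions and identification

**Assumption 1 (Treatment).**

(I1) $T=T(A)$.

(I2) $T(a)$ is independent of $A$ given $X$, for every $a$.

(I3) $Q_0(z\mid X)\le\bar w\,\pi(z\mid X)$ for a constant $\bar w$.

Fix $g\in(0,1)$ and put $\Lambda=\log(1/g)$. Let $\mathcal H_t$ be the observed history of the cluster through time $t$, including $(A,X)$, and let $\mathcal G_t=\mathcal H_t\vee\sigma(T)$. For a nonempty group $B$ of members, let $R_B(t)$ count the times at which exactly the members of $B$ are observed to be censored.

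**Assumption 2 (Censoring).** One of the following holds.

(C1) *Min-infinitely divisible censoring.* Given $(A,X)$, $C$ is independent of $T$, and $\mathrm{pr}(C_j\ge\tau\mid A,X)\ge g$ for every $j$. For some measure $\kappa=\kappa_{A,X}$ on $[0,\infty]^N$,
$$\mathrm{pr}(C_j\ge t_j\text{ for all }j\mid A,X)=\exp[-\kappa\{c:c_j<t_j\text{ for some }j\}].$$

(C2) *Censoring at random with bounded hazards.* Each $R_B$ starts at zero and has a $\mathcal G$-intensity $\lambda_B(t)$ that is $\mathcal H$-predictable. For a nonrandom function $\bar\lambda$ with $\int_0^\tau\bar\lambda(t)\,dt=\Lambda$,
$$\sum_{B\ni j}\lambda_B(t)\le\bar\lambda(t)\quad\text{for all }j\text{ and }t.$$

Under (C1), $C$ is the coordinatewise minimum of a Poisson process of shocks (Balkema & Resnick 1977). This includes independent censoring, a common censoring time, the models of Marshall & Olkin (1967), and proportional hazards models with an infinitely divisible shared frailty, such as the gamma. Frailty models for censoring were used in this setting by Chakladar et al. (2022). Under (C2), any group may leave at once, at a rate that depends arbitrarily on earlier cases and departures. Write $M_B(t)=R_B(t)-\int_0^t\lambda_B(s)\,ds$.

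For a list $U$, define its *cumulative censoring hazard* $\nu(U)$ as follows. Under (C1),
$$\nu(U)=\kappa\{c:c_j<t_j\text{ for some }(j,t_j)\in U\}.$$
Under (C2), with $B_t=\{(j,t'):j\in B,\ t'>t\}$,
$$\nu(U)=\int_0^\tau\sum_B 1(U\cap B_t\ne\emptyset)\,\lambda_B(t)\,dt.\tag{2}$$
Given the censoring mechanism, $\nu(U)$ is computable from the observed data for every $U\subseteq V$.

Let $c_f(U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}f(S)$, so that $f(S)=\sum_{U\subseteq S}c_f(U)$. Define
$$h(f)=\sum_{U\subseteq V}c_f(U)\,e^{\nu(U)}.\tag{3}$$

A *coverage function* on $D$ has the form $r(U)=\sum_{B\subseteq D}\alpha_B1(U\cap B\neq\emptyset)$ with $\alpha_B\ge0$. Its *load* is its largest value on a singleton.

**Lemma 1.** *Under Assumptions 1 and 2, $\nu$ is a coverage function on $D$ with load at most $\Lambda$, and*
$$E\{1(U\subseteq V)e^{\nu(U)}\mid A,X,T\}=1\quad\text{for all }U\subseteq D.$$
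*Moreover, $E\{h(f)\mid A,X,T\}=f(D)$ and $\Psi(f;Q)=E\{w(Z,X)f(D)\}$.*

## 3 Methods

### 3.1 Weighted inclusion–exclusion

Lemma 1 suggests the estimator
$$\widehat\Psi(f)=m^{-1}\sum_{i=1}^m w_i\,h_i(f).$$
The sum (3) has up to $2^N$ terms, with weights as large as $g^{-N}$. The next result shows that these terms cancel.

**Lemma 2.** *Let $r$ be a coverage function on $D$ with load at most one, and let $f$ have order $k$ on $D$. For all $S\subseteq D$ and complex $s$ with $\operatorname{Re}s>1/2$,*
$$\Big|\sum_{U\subseteq S}c_f(U)s^{-r(U)}\Big|\le(|s|-|s-1|)^{-k}\le\Big(\frac{|s|}{\operatorname{Re}s-1/2}\Big)^k.\tag{4}$$
*If $f$ is a joint survival indicator, the left side is at most one whenever $\operatorname{Re}s\ge1/2$.*

The choice $r=\nu/\Lambda$ and $s=g$ gives (3). Because (4) is deterministic, it also applies to the random hazard (2).

### 3.2 Tapering under heavy censoring

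When $g<1/2$, the sum (3) can be exponentially large. For example, with independent censoring and all cases at $\tau$, the indicator of no case gives $h(f)=(1-1/g)^{|V|}$.

Let $\Gamma_a$ be the gamma distribution function with shape $a$ and unit scale. For $f$ of order $k$ and $\ell>0$, define
$$h_\ell(f)=\sum_{U\subseteq V}c_f(U)\,e^{\nu(U)}\,\Gamma_{r(U)+k+1}(\ell).\tag{5}$$
Here $r=\nu/\Lambda$ under (C1). Under (C2) *without simultaneous departures*, meaning $\lambda_B=0$ for $|B|>1$, take $r(U)=|U|$. Let $\widehat\Psi_\ell(f)$ be the sample mean of $w\,h_\ell(f)$.

Tapering an alternating series follows Orlitsky et al. (2016) and Polyanskiy et al. (2017). In (5) the taper acts on each inclusion–exclusion term, and under (C1) it depends only on that term's inverse probability weight.

### 3.3 Nuisance functions and cross-fitting

Suppose (C2) holds with unknown hazards. Fix a known family containing every group that can leave together, such as all individuals and households, or all subsets. At time $t$, arrays and sums over $B$ refer to the groups in this family whose members are all at risk.

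Put $u(S)=\sum_{U\subseteq S}c_f(U)e^{\nu(U)}$. Besides $\lambda$ and $w$, the nuisance functions are
$$\beta_B(t)=E\{u(V\setminus B_t)-u(V)\mid\mathcal H_{t-}\},\qquad \mu(z,X)=E\{h(f)\mid Z=z,X\},$$
with $\beta$ chosen predictable. When $g>1/2$, both are regressions of bounded quantities that are observable once $\lambda$ is given. Augmentation in the manner of Robins & Rotnitzky (1992) gives
$$\phi=h(f)-\sum_B\int_0^\tau\beta_B\,dM_B,\qquad
\varphi=\sum_zQ_0(z\mid X)\mu(z,X)+w(Z,X)\{\phi-\mu(Z,X)\}.$$

Split the clusters into a fixed number of folds of nearly equal size (Chernozhukov et al. 2018). Compute $\widehat\varphi_i$ using nuisance estimators trained outside the fold of cluster $i$. Let $\widehat\Psi_{\rm CF}$ and $\widehat\sigma^2$ be the sample mean and variance of the $\widehat\varphi_i$.

## 4 Theoretical results

### 4.1 Rates with known mechanisms

In this subsection $w$ and the censoring mechanism are known. The law of the event times is unrestricted.

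**Theorem 1 (Light censoring).** *Suppose Assumptions 1 and 2 hold.*

(i) *If $g\ge1/2$ and $f$ is a joint survival indicator, then $|h(f)|\le1$, and $\widehat\Psi(f)$ is unbiased with variance at most $\bar w/m$.*

(ii) *If $g>1/2$ and $f$ has order $k$, then $|h(f)|\le(2g-1)^{-k}$, and $\widehat\Psi(f)$ is unbiased with variance at most $\bar w(2g-1)^{-2k}/m$.*

(iii) *If $g>1/2$ and $f_t$ indicates at least $k$ cases by time $t$, then for a universal constant $K$,*
$$E\sup_{t\le\tau}|\widehat\Psi(f_t)-\Psi(f_t;Q)|\le K(2g-1)^{-k}(\bar w/m)^{1/2}.$$

**Theorem 2 (Heavy censoring).** *Suppose Assumption 1 holds, $g<1/2$, and $f$ has order $k$. Put $\gamma=g/(2-2g)$. There is a constant $K$, depending only on $(g,k,\bar w)$, such that the following hold for $m\ge K$.*

(i) *Under (C1), or under (C2) without simultaneous departures, $\widehat\Psi_\ell(f)$ with $\ell=2\gamma\log m$ has root mean squared error at most $K(\log m)^k m^{-\gamma}$.*

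(ii) *Under (C2) with no further restriction, the estimator constructed in Section A.4 has root mean squared error at most $Km^{-(2g)^4/2}$.*

The matching lower bound for (i) adapts the argument of Polyanskiy et al. (2017). Their theorem requires a dimension roughly of order $m$; clusters of size $(\log m)^3$ suffice here.

**Theorem 3 (Lower bound).** *Let $g<1/2$ and $\gamma=g/(2-2g)$. Suppose there are no treatments or covariates, and the $C_j$ are independent exponential variables, independent of $T$, with $\mathrm{pr}(C_j\ge\tau)=g$. There are $c,K>0$, depending only on $g$, with the following property. If $m\ge K$ and $N\ge K(\log m)^3$, every estimator of $\mathrm{pr}(T_j>\tau\text{ for all }j)$ has root mean squared error at least $c(\log m)^{-2}m^{-\gamma}$ under some law of $T$.*

This censoring mechanism satisfies both (C1) and (C2). Hence, under either condition, a joint survival probability is estimable at rate $m^{-1/2}$, uniformly over cluster sizes and mechanisms, exactly when $g\ge1/2$. In the classes of Theorem 2(i) the minimax rate is
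$$m^{-\min\{1/2,\ g/(2-2g)\}+o(1)}.$$
No dependence allowed by these classes gives a worse exponent than independent censoring.

Some restriction on censoring dependence is necessary. Put all cases at $\tau$, and let the set of cases be uniform over either the even or the odd subsets of the cluster. These laws agree on every proper subset of members. If one randomly chosen member is censored at time zero, each member is followed with probability $1-1/N$. Yet the probability of no case, which is $2^{1-N}$ or $0$, is not identified.

The same two laws show that the order must be limited. With $N=k$ and independent censoring, the parity of the number of cases has order $k$, and its mean cannot be estimated consistently if $mg^k\to0$. Conversely, for $g>1/2$, Theorem 1 gives consistency when $k$ is a small multiple of $\log m$.

### 4.2 Large sample properties with estimated nuisance functions

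For arrays indexed by groups, define
$$\|\zeta\|=\max_j\sum_{B\ni j}|\zeta_B|,\qquad \|\beta\|_*=\sup_{\|\zeta\|\le1}\sum_B\beta_B\zeta_B.$$
When only individuals leave, these are the maximum norm and the $\ell_1$ norm. Section A.6 shows that, for $g>1/2$, $\|\beta(t)\|_*$ is bounded independently of $N$. With the training data held fixed, let
$$r_\lambda^2=E\int_0^\tau\|\widehat\lambda-\lambda\|^2dt,\qquad r_\beta^2=E\int_0^\tau\|\widehat\beta-\beta\|_*^2\,dt.$$
Let $r_w$ and $r_\mu$ be the $L_2$ errors of $\widehat w(Z,X)$ and $\widehat\mu(Z,X)$.

**Assumption 3 (Nuisance estimators).** The following hold in every fold.

(L1) The processes $\widehat\lambda$ and $\widehat\beta$ are $\mathcal H$-predictable, with $\widehat\lambda_B\ge0$ and $\|\widehat\lambda(t)\|\le\bar\lambda(t)$. The quantities $\bar\lambda$, $\|\widehat\beta\|_*$, $|\widehat w|$ and $|\widehat\mu|$ are bounded by a constant.

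(L2) $r_\lambda+r_\beta+r_w+r_\mu=o_P(1)$ and $r_\lambda(r_\lambda+r_\beta)+r_wr_\mu=o_P(m^{-1/2})$.

**Theorem 4.** *Suppose Assumptions 1 and 3 and (C2) hold, $g>1/2$, and $f$ has order $k$. The data distribution, including the cluster size, may change arbitrarily with $m$, provided $g$, $k$, $\tau$ and the bounds in these assumptions stay fixed. If $\mathrm{var}(\varphi)$ is bounded away from zero, then*
$$m^{1/2}\{\widehat\Psi_{\rm CF}-\Psi(f;Q)\}/\widehat\sigma\ \xrightarrow{d}\ \mathrm N(0,1).$$

In particular, it suffices that all four errors are $o_P(m^{-1/4})$. The theorem also applies to the individual averages of Example 3 when censoring responds to the infections of other members.

## 5 Discussion

Several questions remain open. First, the exponent in Theorem 2(ii) is not shown to be optimal. When heavy censoring is both simultaneous and history dependent, the minimax exponent for joint survival lies between $(2g)^4/2$ and $g/(2-2g)$. Second, inference with estimated nuisance functions is established only under (C2) with $g>1/2$. The nuisance rates are assumed, and semiparametric efficiency is not claimed. Third, direct evaluation of (3) takes $2^{|V|}$ terms, which is practical for rare diseases but not for large outbreaks, and finite sample performance has not been studied. Finally, departures that change the transmission process would require a different estimand.

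## References

Balkema, A. A. & Resnick, S. I. (1977). Max-infinite divisibility. *J. Appl. Probab.* 14, 309–319.

Chakladar, S., Rosin, S., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M. & Emch, M. E. (2022). Inverse probability weighted estimators of vaccine effects accommodating partial interference and censoring. *Biometrics* 78, 777–788.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21, C1–C68.

Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.* 16, 1475–1489.

De, A., O'Donnell, R. & Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Dvir, Z., Rao, A., Wigderson, A. & Yehudayoff, A. (2012). Restriction access. *Proc. Innovations in Theoretical Computer Science*.

Ertefaie, A., Li, Y. & van der Laan, M. J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

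Hudgens, M. G. & Halloran, M. E. (2008). Toward causal inference with interference. *J. Am. Statist. Assoc.* 103, 832–842.

Lee, C., Zeng, D., Emch, M., Clemens, J. D. & Hudgens, M. G. (2024). Nonparametric causal survival analysis with clustered interference. arXiv:2409.13190.

Lee, C., Zeng, D. & Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. *J. Am. Statist. Assoc.* 120, 382–394.

Marshall, A. W. & Olkin, I. (1967). A multivariate exponential distribution. *J. Am. Statist. Assoc.* 62, 30–44.

Moitra, A. & Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Orlitsky, A., Suresh, A. T. & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci.* 113, 13283–13288.

Polyanskiy, Y., Suresh, A. T. & Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

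Prentice, R. L. & Cai, J. (1992). Covariance and survivor function estimation using censored multivariate failure time data. *Biometrika* 79, 495–512.

Prentice, R. L. & Zhao, S. (2018). Nonparametric estimation of the multivariate survivor function: the multivariate Kaplan–Meier estimator. *Lifetime Data Anal.* 24, 3–27.

Robins, J. M. & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 297–331. Birkhäuser.

Tchetgen Tchetgen, E. J. & VanderWeele, T. J. (2012). On causal inference in the presence of interference. *Stat. Methods Med. Res.* 21, 55–75.

van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* 24, 596–627.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Supplementary Materials

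## A Proofs

The constant $K$ may change between occurrences and never depends on $m$ or $N$.

### A.1 Proof of Lemma 1

By (I1) and (I2), $E[f\{D(a)\}\mid X]=E\{f(D)\mid A=a,X\}$ whenever $H(a\mid X)>0$. Since $Q=wH$, it follows that $\Psi=E\{wf(D)\}$. Also $Ew=1$ and $Ew^2\le\bar w$.

Under (C1), for nonempty $B\subseteq D$ let $\alpha_B$ be the $\kappa$-measure of those $c$ for which $\{(j,T_j)\in D:c_j<T_j\}=B$. These coefficients represent $\nu$ as a coverage function. Conditional independence gives $\mathrm{pr}(U\subseteq V\mid A,X,T)=e^{-\nu(U)}$. This proves the stated identity, and the marginal condition bounds the load by $\Lambda$.

Under (C2), formula (2) exhibits $\nu$ as a coverage function with load at most $\int\bar\lambda=\Lambda$. Let $\nu_t$ be (2) with the integral stopped at $t$. Let $D_t$ be $D$ without the entries for which $C_j\le t$ and $C_j<T_j$, so that $D_0=D$ and $D_\tau=V$. The process $W_U(t)=1(U\subseteq D_t)e^{\nu_t(U)}$ satisfies, path by path,
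$$dW_U(t)=-W_U(t-)\sum_B1(U\cap B_t\ne\emptyset)\,dM_B(t).\tag{S1}$$
Given $(A,X,T)$, it is a bounded $\mathcal G$-martingale starting at one. This proves the identity.

In both cases, multiplying by $c_f(U)$ and summing over $U\subseteq D$ gives $E\{h(f)\mid A,X,T\}=f(D)$. ∎

### A.2 Proof of Lemma 2

The *generator* of a coverage function $r$ with coefficients $\alpha_B$ is
$$Lv(S)=\sum_B\alpha_B\{v(S\setminus B)-v(S)\}.$$
It generates the Markov chain that deletes $B$ at rate $\alpha_B$. The functions $\chi_U(S)=1(U\subseteq S)$ form a basis, and $L\chi_U=-r(U)\chi_U$. Hence all generators on $D$ commute. Since $f=\sum_Uc_f(U)\chi_U$, the sum in (4) equals $(s^Lf)(S)$, with the principal branch of the power.

The main step is to show that, when the load is at most one,
$$(L+d)\,\mathcal C_d\subseteq\mathcal C_{d+1},\qquad d=0,1,2,\dots\tag{S2}$$
Let $e=e_{U,W}$ with $|U|\le d$. If $B$ meets $U$, then $e(S\setminus B)=0$. Otherwise $e(S\setminus B)=1(U\subseteq S,\ S\cap W\subseteq B)$. Therefore
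$$(L+d)e(S)=\{d-r(U)\}e(S)+\sum_{B:\,B\cap U=\emptyset}\alpha_B\,1(U\subseteq S,\ \emptyset\ne S\cap W\subseteq B).$$
The first coefficient is nonnegative because $r(U)\le|U|\le d$. Splitting according to the first entry $x$ of $S\cap W$, the last indicator equals
$$\sum_{x\in W\cap B}e_{U\cup\{x\},\,W_x}(S),\qquad W_x=(W\setminus B)\cup\{x'\in W:x'\text{ precedes }x\}.$$
Each of these patterns requires at most $d+1$ entries to be present, which proves (S2).

Write $(a)_n=a(a+1)\cdots(a+n-1)$, and put $f_n=(L+k)_nf/(k)_n$. Since $L1=0$, applying (S2) $n$ times gives
$$(k)_n(1\pm f_n)=(L+k)_n(1\pm f)\in\mathcal C_{k+n}.$$
Thus $f_n$ has order $k+n$ on $D$. In particular, $|f_n|\le1$.

Let $q=1-1/s$, so that $|q|<1$ exactly when $\operatorname{Re}s>1/2$. Applying the binomial series $\sum_n(a)_nq^n/n!=s^a$ to each eigenvalue of $L+k$ gives
$$s^Lf=s^{-k}\sum_{n=0}^\infty\frac{(k)_n}{n!}\,q^nf_n.\tag{S3}$$
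Hence $|s^Lf|\le|s|^{-k}(1-|q|)^{-k}=(|s|-|s-1|)^{-k}$. The second inequality in (4) follows from $|s|^2-|s-1|^2=2\operatorname{Re}s-1$ and $|s-1|\le|s|$.

A joint survival indicator belongs to $\mathcal C_0$. By (S2), the series $s^Lf=\sum_nq^n(L)_nf/n!$ then has nonnegative coefficients. For $0<q<1$, the operator $s^L$ is Markov, so the sum is at most one. Letting $q\uparrow1$ shows that the coefficients sum to at most one. Thus $|s^Lf|\le1$ for $\operatorname{Re}s>1/2$, and by continuity for $\operatorname{Re}s=1/2$. ∎

### A.3 Proof of Theorem 1

Lemma 2 with $r=\nu/\Lambda$, $s=g$ and $S=V$ gives the bounds on $|h(f)|$. Lemma 1 and $Ew^2\le\bar w$ then prove (i) and (ii).

For (iii), take any $t_0<\dots<t_n$ and any signs. The outcome $\sum_p\pm(f_{t_p}-f_{t_{p-1}})$ is bounded by one and determined by the first $k$ cases. By (ii) and the linearity of $h$, the right-continuous step function $t\mapsto h(f_t)$ has total variation at most $(2g-1)^{-k}$. It vanishes at zero.

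The Jordan decomposition therefore writes $w\,h(f_t)$ as a difference of two families, each nondecreasing in $t$ with envelope $F=w(2g-1)^{-k}$. Each family has nested subgraphs. For such a class, the expected supremum of the difference between sample and population means is at most $K(EF^2/m)^{1/2}$, with $K$ universal (van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1). This proves (iii). ∎

### A.4 Proof of Theorem 2

Suppose a statistic $h$ satisfies $|h|\le b_1$ and $|E(h\mid A,X,T)-f(D)|\le b_2$. Then the sample mean of $wh$ has root mean squared error at most
$$b_2+b_1(\bar w/m)^{1/2}.\tag{S4}$$

*Part (i).* In both settings, $r$ has load at most one and is determined by $(A,X,T)$. Also, $\Lambda r-\nu$ is a coverage function: it is zero under (C1), and it is additive with nonnegative terms in the other setting. Let $L$ and $L'$ be the generators of $r$ and $\Lambda r-\nu$. Then
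$$F(s):=\sum_{U\subseteq V}c_f(U)e^{\nu(U)}s^{-r(U)}=\{e^{L'}(gs)^Lf\}(V).$$
Since $e^{L'}$ is Markov, Lemma 2 gives
$$|F(s)|\le\Big(\frac{|s|}{g\operatorname{Re}s-1/2}\Big)^k\quad\text{for }\operatorname{Re}s>\frac1{2g}.$$
By Lemma 1, $E\{F(s)\mid A,X,T\}=(s^Lf)(D)$.

Let $\ell\ge4$ and $\sigma=1/2+1/\ell$, so that $\sigma\le3/4$ and $\sigma/g>1/(2g)>1$. The Laplace transform of $\Gamma_a$ at $p$ is $(1+p)^{-a}/p$. Inverting it with $s=1+p$ gives
$$h_\ell(f)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma/g}F(s)\,\frac{e^{\ell(s-1)}}{s^{k+1}(s-1)}\,ds.$$
On this line $|F(s)|\le\ell^k|s|^k$, and $\int|s(s-1)|^{-1}|ds|\le K$. Hence
$$|h_\ell(f)|\le K\ell^k\exp[\ell\{1/(2g)-1\}].$$

Take conditional expectations and move the line of integration to $\operatorname{Re}s=\sigma$. This is valid because, by (4), the integrand is $O(|s|^{-2})$ throughout the strip. The only pole crossed is $s=1$, with residue $f(D)$. Applying (4) on the new line gives
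$$|E\{h_\ell(f)\mid A,X,T\}-f(D)|\le K\ell^ke^{-\ell/2}.$$
With $\ell=2\gamma\log m$, the two bounds are $K\ell^km^{1/2-\gamma}$ and $K\ell^km^{-\gamma}$. Part (i) follows from (S4).

*Part (ii).* The correction for censoring is applied over successive time intervals, and terms of high order are discarded between intervals.

Divide $[0,\tau]$ at nonrandom times $t_p$. Let $\Lambda_p$ be the integral of $\bar\lambda$ over the $p$th interval, and let $\nu^{(p)}$ be that interval's contribution to (2). Let $L_p$ be the generator of $\nu^{(p)}/\Lambda_p$, which has load at most one. If a function $v$ on the sublists of $D$ is bounded and $\mathcal G_{t_{p-1}}$-measurable, (S1) gives
$$E\{(e^{-\Lambda_pL_p}v)(D_{t_p})\mid\mathcal G_{t_{p-1}}\}=v(D_{t_{p-1}}).\tag{S5}$$

Call a series $\sum_na_nv_n$ an *expansion* if each $a_n$ is nonrandom, and each $v_n$ is a nonrandom polynomial in the generators applied to $f$ and has a specified order $d_n$ on $D$. Its *size at* $x\ge1$ is $\sum_n|a_n|x^{d_n}$. The size at one bounds the supremum norm.

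Apply $e^{-\Lambda_pL_p}$ to each term using (S3), with $s=e^{-\Lambda_p}$ and $k$ replaced by $d_n$. If $(e^{\Lambda_p}-1)x<1$, summing the binomial series shows that the new expansion has the same size at $x$ as the old expansion has at
$$x'=\frac{e^{\Lambda_p}x}{1-(e^{\Lambda_p}-1)x}.\tag{S6}$$

For small $\eta>0$ and a large integer $J$, choose the intervals as follows.

- The first has $\Lambda_p=\log(5/4)-\eta$. Then $x=4$ corresponds to $x'=(e^\eta-1)^{-1}$.
- Each of $J$ middle intervals has $\Lambda_p=\delta:=(\Lambda-\log2+\eta)/J$. Then $x=4$ corresponds to $x'=4^\vartheta$, where $\vartheta=1+5\delta/\log4+O(\delta^2)$.
- The last has $\Lambda_p=\log(8/5)$. Then $x=1$ corresponds to $x'=4$.

These values sum to $\Lambda$. Since $5/\log4<4$ and $\Lambda>\log2$, one can fix $\eta$ and $J$, depending only on $g$, so that
$$\vartheta^J\le\theta:=e^{4(\Lambda-\log2)}=(2g)^{-4}.$$

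Fix $\varepsilon\in(0,1]$. Start from $f$ and apply the correction for the first interval. The resulting size at 4 is $K_0=(e^\eta-1)^{-k}\ge1$.

Suppose that before a middle interval the size at 4 is at most $\varepsilon y$, where initially $y=K_0/\varepsilon$. Discard every term with $4^{d_n}>y$. This changes the function by at most $\varepsilon$ in supremum norm. The remaining terms have size at most $\varepsilon y\cdot y^{\vartheta-1}$ at $4^\vartheta$. By (S6), after the correction for this interval the size at 4 is at most $\varepsilon y^\vartheta$. Replace $y$ by $y^\vartheta$ and continue.

After the $J$ middle intervals, apply the last correction, and let $h$ be the resulting function evaluated at $V$. It has the form
$$h=\sum_{U\subseteq V}c_f(U)\,\omega\{\nu^{(1)}(U),\dots,\nu^{(J+2)}(U)\}$$
for a nonrandom function $\omega$, so it is a statistic of the observed data. By construction,
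$$|h|\le\varepsilon(K_0/\varepsilon)^{\vartheta^J}\le K\varepsilon^{1-\theta}.$$
By (S5), bias arises only from the $J$ discarding steps, so $|E(h\mid A,X,T)-f(D)|\le J\varepsilon$. The estimator is the sample mean of $wh$ with $\varepsilon=m^{-1/(2\theta)}$, and (S4) proves (ii). ∎

### A.5 Proof of Theorem 3

Let $\varrho=(1-g)/g$, so that $\gamma=1/(2\varrho)$. Let $b$ be large enough that $g+2/b<1/2$, and put $g'=g+1/b$.

First, a polynomial is constructed that is very small after binomial thinning. Define
$$\psi(q)=\exp\Big\{-b\,\frac{1+(1-1/b)q}{1-(1-1/b)q}\Big\}=\sum_na_nq^n.$$
The function $\exp\{-b(1+z)/(1-z)\}$ is bounded by one on the unit disc. Hence $|a_n|\le(1-1/b)^n$, and $a_0=e^{-b}$.

For $|x|\le1$, the point $z=(1-1/b)(1-g'+g'x)$ lies in the disc with diameter $[1-2(g+2/b),\,1]$. On that disc,
$$\operatorname{Re}\frac{1+z}{1-z}\ge\frac1{g+2/b}-1\ge\varrho-\frac{2}{g^2b}.$$
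Thus $|\psi(1-g'+g'x)|\le Ke^{-\varrho b}$.

Let $J=\lceil(\varrho+1)b^2\rceil$, so that $\sum_{n\ge J}|a_n|\le be^{-J/b}\le e^{-\varrho b}$. Put
$$p(q)=(1-q)\sum_{n<J}a_nq^n=\sum_np_nq^n.$$
Then $p_0=e^{-b}$, $|p_n|\le2$ and $\sum_np_n=0$. Write $p(1-g'+g'x)=\sum_{v\le J}\tilde p_vx^v$. This polynomial is bounded by $Ke^{-\varrho b}$ on the unit circle, so Parseval's identity gives $\sum_v\tilde p_v^2\le Ke^{-2\varrho b}$.

Next, let $n_0=\lceil(J+1)/g\rceil$, and define two probability distributions by
$$P_\pm(n)=(1\pm p_n/4)/n_0,\qquad 0\le n<n_0.$$
If $n\sim P_\pm$, a $\mathrm{Bin}(n,g')$ variable has law $\widetilde P_\pm(v)=\widetilde P_0(v)\pm\tilde p_v/(4n_0)$, where
$$\widetilde P_0(v)=\frac1{n_0}\sum_{n<n_0}\mathrm{pr}\{\mathrm{Bin}(n,g')=v\}=\frac{\mathrm{pr}\{\mathrm{Bin}(n_0,g')\ge v+1\}}{n_0g'}.$$
A binomial median is at least the integer part of the mean, so $\widetilde P_0(v)\ge1/n_0$ for $v\le J$. The squared Hellinger distance between the thinned laws is therefore at most
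$$\sum_{v\le J}\frac{\{\widetilde P_+(v)-\widetilde P_-(v)\}^2}{2\widetilde P_0(v)}\le Ke^{-2\varrho b}.$$

Finally, construct two laws of $T$. Draw $n\sim P_\pm$, and then draw $n$ members uniformly with replacement. Set $T_j=\tau$ for the members drawn and $T_j=\infty$ for the rest. The probabilities of no case differ by $e^{-b}/(2n_0)$.

Condition on $C$, and let $\widehat g$ be the fraction of members with $C_j\ge\tau$. Given $n$, the number of draws landing on these members is $\mathrm{Bin}(n,\widehat g)$. Given that number and $C$, the observed data have the same law under both hypotheses. If $\widehat g\le g'$, the number can be generated by further thinning a $\mathrm{Bin}(n,g')$ variable. If $N\ge\varrho b^3$, Hoeffding's inequality gives
$$\mathrm{pr}(\widehat g>g')\le e^{-2N/b^2}\le e^{-2\varrho b}.$$
By the data processing inequality, the squared Hellinger distance for one observed cluster is at most $K_1e^{-2\varrho b}$, where $K_1$ depends only on $g$.

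Choose $b=\log(K_1m)/(2\varrho)$. The Hellinger affinity between the two samples is then at least $\{1-1/(2m)\}^m\ge1/2$. By Le Cam's two-point bound, the maximum root mean squared error is at least a constant times $e^{-b}/n_0\ge c(\log m)^{-2}m^{-\gamma}$. ∎

### A.6 Proof of Theorem 4

First, bounds are obtained for perturbations of a generator. If $L'$ has load at most one and $v$ has order $d$ on $D$, then by (S2),
$$2d\pm L'v=(L'+d)(1\pm v)+d(1\mp v)\in\mathcal C_{d+1}.$$
For a generator with signed coefficients, define the load using their absolute values. Splitting the coefficients by sign shows that, if this load is at most $\epsilon$,
$$L'v/(4d\epsilon)\text{ has order }d+1\text{ on }D.\tag{S7}$$

Fix a fold and condition on its training data. Let $L_t$ be the generator of $\nu_t$, and define
$$u_t=e^{-L_t}f,\qquad \xi_B(t)=u_t(D_{t-}\setminus B_t)-u_t(D_{t-}).$$
Define $\widehat L_t$, $\widehat\xi$ and $\widehat M$ in the same way using $\widehat\lambda$. Identity (S1) is pathwise, so it also holds for $\widehat\lambda$. Multiplying it by $c_f(U)$ and summing gives
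$$\phi=f(D)+\sum_B\int_0^\tau(\xi_B-\beta_B)\,dM_B,\qquad
\widehat\phi=f(D)+\sum_B\int_0^\tau(\widehat\xi_B-\widehat\beta_B)\,d\widehat M_B.\tag{S8}$$
The martingale property of each $W_U$ also gives $\beta_B(t)=E\{\xi_B(t)\mid\mathcal H_{t-}\}$.

Let $\|\zeta\|\le1$, and let $L'$ delete $B_t$ at signed rate $\zeta_B$. Since generators commute,
$$\sum_B\zeta_B\xi_B(t)=(e^{-L_t}L'f)(D_{t-}).$$
By (S7) and Lemma 2, $\|\xi(t)\|_*\le4k(2g-1)^{-k-1}$. The same bound holds for $\widehat\xi$ and, by Jensen's inequality, for $\beta$.

Put $\epsilon=\int_0^\tau\|\widehat\lambda-\lambda\|\,dt$, so that $E\epsilon^2\le\tau r_\lambda^2$. The signed generator $\widehat L_t-L_t$ has load at most $\epsilon$, and
$$(e^{-\widehat L_t}-e^{-L_t})L'f=-\int_0^1e^{-(1-x)L_t-x\widehat L_t}(\widehat L_t-L_t)L'f\,dx.$$
Every convex combination of $L_t$ and $\widehat L_t$ has load at most $\Lambda$. Using (S7) twice and then Lemma 2 gives
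$$\|\widehat\xi(t)-\xi(t)\|_*\le16k(k+1)(2g-1)^{-k-2}\epsilon.\tag{S9}$$

Second, consider the bias. Martingale integrals have mean zero given $(A,X,T)$, so (S8) implies
$$E[\widehat w\{\widehat\phi-f(D)\}]=E\Big[\widehat w\int_0^\tau\sum_B(\widehat\xi_B-\widehat\beta_B)(\lambda_B-\widehat\lambda_B)\,dt\Big].$$
Write $\widehat\xi-\widehat\beta=(\widehat\xi-\xi)+(\xi-\beta)+(\beta-\widehat\beta)$. The middle term contributes zero, because $\widehat w(\lambda-\widehat\lambda)$ is $\mathcal H$-predictable. By (S9) and the Cauchy–Schwarz inequality, the other terms contribute at most $Kr_\lambda(r_\lambda+r_\beta)$.

Lemma 1 gives $\mu=E\{f(D)\mid Z,X\}$, and hence
$$E\Big[\sum_zQ_0(z\mid X)\widehat\mu(z,X)+\widehat w\{f(D)-\widehat\mu\}\Big]-\Psi=E\{(w-\widehat w)(\widehat\mu-\mu)\}.$$
It follows that $E\varphi=\Psi$ and
$$|E\widehat\varphi-\Psi|\le K\{r_\lambda(r_\lambda+r_\beta)+r_wr_\mu\}.\tag{S10}$$

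Third, consider moments. The processes $R_B$ have no common jumps, and $|\eta_B|\le\|\eta\|_*$ for every array $\eta$. For predictable $\eta$, the martingale $I=\sum_B\int\eta_B\,dM_B$ therefore has predictable variation
$$\int_0^\tau\sum_B\eta_B^2\lambda_B\,dt\le\int_0^\tau\|\eta\|_*^2\,\bar\lambda\,dt.$$
By (S8), $\widehat\phi-\phi$ is such an integral with $\eta=(\widehat\xi-\xi)-(\widehat\beta-\beta)$, plus a term bounded by $K\epsilon$. Thus $\|\widehat\phi-\phi\|_{L_2}\le K(r_\lambda+r_\beta)$.

For $\eta=\pm(\xi-\beta)$, the jumps and the predictable variation are bounded by $K$. The process
$$\exp\Big\{I-\int\sum_B(e^{\eta_B}-1-\eta_B)\lambda_B\,dt\Big\}$$
is a supermartingale, so $E(e^{|\phi|}\mid A,X)\le K$. In particular, $E\varphi^4\le K$. Next,
$$\widehat\varphi-\varphi=\sum_zQ_0(z\mid X)(\widehat\mu-\mu)(z,X)+\widehat w(\widehat\phi-\phi-\widehat\mu+\mu)+(\widehat w-w)(\phi-\mu).$$
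Using (I3) for the first term and the conditional moment bound for the last gives
$$\|\widehat\varphi-\varphi\|_{L_2}\le K(r_\lambda+r_\beta+r_w+r_\mu).\tag{S11}$$

By (S10), (S11) and (L2), the average of $\widehat\varphi_i-\varphi_i$ over each fold has conditional mean $o_P(m^{-1/2})$ and conditional variance $o_P(m^{-1})$. Therefore
$$\widehat\Psi_{\rm CF}-\Psi=m^{-1}\sum_{i=1}^m(\varphi_i-\Psi)+o_P(m^{-1/2}).$$
The fourth moment bound and the lower bound on $\mathrm{var}(\varphi)$ verify Lyapunov's condition for triangular arrays. Together with (S11), they also give $\widehat\sigma^2/\mathrm{var}(\varphi)\to1$ in probability. Slutsky's lemma completes the proof. ∎
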